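# A Strongly Polynomial Method for Nonlinear Assignment Problems with Substitutable Demands

Claude

*Autonomous unpublished manuscript*

We consider the assignment of $n$ indivisible goods to $m$ agents who may take several goods each and whose preferences may be nonlinear in the prices. We assume that reservation prices are continuous, that the goods are gross substitutes, and that no agent takes more goods when prices rise. A deterministic algorithm finds the lowest equilibrium prices under a given price ceiling, exactly, with $O(m^7n^{12}\log^2(2mn))$ evaluations and comparisons of reservation prices. The bound does not depend on the preferences or on the ceiling. The result covers job markets with nonlinear payments, and trading networks with frictions that satisfy the same assumptions.

---

HUNG [1983] bounded the number of pivots of a primal simplex method for the $n\times n$ assignment problem by $n^3\ln\Delta$, where $\Delta$ is the initial gap in objective value. His argument has two parts. Degenerate pivots are counted using the monotone movement of the dual variables, and their number is independent of the costs. The other pivots are counted using the objective function, which is where $\Delta$ enters. Later simplex methods removed $\Delta$ (see Akgül [1993] and Orlin [1997]), but still rely on additive costs. We ask whether a bound independent of the data needs an objective function at all.

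The question matters because many assignment models have none. If payments are taxed, or utility is nonlinear in money, complementary slackness still defines an equilibrium, but there is no linear program behind it. Existence and structure are known for one-to-one markets (Demange and Gale [1985]), for firms that hire sets of workers (Kelso and Crawford [1982]), and for trading networks (Fleiner et al. [2019], Schlegel [2022]).

Less is known about computation. The process of Kelso and Crawford raises prices in small steps and reaches an exact equilibrium only in the limit. Alaei et al. [2016] characterize one-to-one equilibria by an exact recursion whose direct evaluation is exponential. For piecewise linear utilities, Alkan and Gale [1990] give a finite auction and Arunachaleswaran et al. [2018] give an approximation scheme. Balkanski et al. [2024] give a polynomial algorithm for a model with gross substitutes valuations and piecewise linear transfers. These three methods work from the list of linear pieces. Recent algorithms for $\ell_1$-nonexpansive maps (arXiv:2612.20066, arXiv:2612.23939) treat a closely related class of systems, but they return approximations, in time that grows with the precision.

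We show that monotonicity and integrality suffice for an exact algorithm with a bound in $m$ and $n$ alone. Agents may demand bundles, and no functional form or Lipschitz constant is assumed. The algorithm runs a price adjustment in polynomially many copies of the market with slightly different supplies, and lets each copy read its prices from its neighbors. Progress is measured by the index of the copy rather than by price or objective value.

## 1. THE NONLINEAR ASSIGNMENT PROBLEM

Let $I=\{1,\dots,m\}$ be the agents and $J=\{1,\dots,n\}$ the goods. Good $j$ has integer supply $b_j$, with $0\le b_j\le m$, and an agent takes at most one unit of each good. For $U\subseteq J$ write $x(U)=\sum_{j\in U}x_j$.

Agent $i$ has a *reservation price* $R_{ij}(p)\in\mathbb R$ for good $j$ at each price vector $p\in\mathbb R^n$. Call $p$ *regular* for $i$ if $p_j\ne R_{ij}(p)$ for all $j$. At a regular $p$ the agent demands the bundle $x^i(p)\in\{0,1\}^n$ with $x^i_j(p)=1$ exactly when $p_j<R_{ij}(p)$. We make two assumptions throughout.

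**(A1)** *Substitutes.* $R_{ij}$ is continuous, does not depend on $p_j$, and is nondecreasing in the other prices.

**(A2)** *Law of aggregate demand* (Hatfield and Milgrom [2005]). If $p\le q$ are regular for $i$, then $x^i(p)(J)\ge x^i(q)(J)$.

The linear assignment problem, in maximization form with agents allowed to stay unassigned, has
$$R_{ij}(p)=c_{ij}-\max\{0,\ \max_{k\ne j}(c_{ik}-p_k)\}.$$
There an evaluation of $R_{ij}$ is a scan of one row, as in Hung's entering rule.

The nonregular points form a finite union of graphs of continuous functions. Hence the regular points are open and dense, and $x^i$ is locally constant on them. Let $D_i(p)$ be the set of bundles demanded at regular points arbitrarily close to $p$. It is nonempty, and since there are finitely many bundles,
$$D_i(q)\subseteq D_i(p)\quad\text{for all $q$ sufficiently near $p$.}\tag{1}$$
The set of fractional excess demands is $Z(p)=\sum_i\operatorname{conv}D_i(p)-b$. By continuity, every $z\in Z(p)$ satisfies
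$$\#\{i:R_{ij}(p)>p_j\}\ \le\ z_j+b_j\ \le\ \#\{i:R_{ij}(p)\ge p_j\}.\tag{2}$$

Fix a ceiling $M>0$. A vector $z$ is *complementary* to $p\in[0,M]^d$ if $z_j\le0$ whenever $p_j<M$, and $z_j\ge0$ whenever $p_j>0$. A vector $p\in[0,M]^n$ is an *equilibrium* if $\sum_ix^i-b$ is complementary to $p$ for some bundles $x^i\in D_i(p)$. When no price is at the ceiling, this is the usual competitive equilibrium: demand is at most supply, and every good with a positive price is sold out.

We use Kakutani's theorem in the following form.

**(K)** Let $G$ be a bounded correspondence from $[0,M]^d$ to $\mathbb R^d$ with closed graph and nonempty convex values. Then for some $p$, some $g\in G(p)$ is complementary to $p$.

Indeed, take a fixed point of $(p,g)\mapsto(\arg\max_{p'\in[0,M]^d}g\cdot p')\times G(p)$. By (1), $Z$ satisfies the hypotheses.

The rest of this section identifies the vector to be computed. The facts are of a familiar kind. The passage from fractional to integral demand follows Danilov et al. [2001], and Theorem 1 is a form of the description of lowest prices by overdemanded sets (see Gul and Stacchetti [2000]).

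**LEMMA 1.** *Let $p,q\in\mathbb R^n$ and $U=\{j:q_j<p_j\}$. For each $i$ there is an integer $\rho_i$ with $x(U)\le\rho_i\le x'(U)$ for all $x\in D_i(p)$ and $x'\in D_i(q)$. Hence there is an integer $\rho$ with $z(U)\le\rho\le z'(U)$ for all $z\in Z(p)$ and $z'\in Z(q)$.*

*Proof.* Suppose first that $p$ and $q$ are regular and that $q_j>p_j$ for $j\notin U$. After a small perturbation, which changes neither demand, $r=\min(p,q)$ is regular too. By (A2), $x^i(r)(J)\ge x^i(p)(J)$. By (A1), $x^i_j(r)\le x^i_j(p)$ for $j\notin U$, and $x^i_j(r)\le x^i_j(q)$ for $j\in U$. Therefore
$$x^i(p)(U)\le x^i(r)(U)\le x^i(q)(U).$$

In general we may assume $U\ne\emptyset$. Choose $r$ with $r_j=p_j$ for $j\notin U$, and with $q_j<r_j<p_j$ and $r_j\ne R_{ij}(r)$ for $j\in U$. The last condition excludes only a null set of values of $(r_j)_{j\in U}$. By continuity, $x^i(\cdot)(U)$ has the same value $\rho_i$ at all regular points near $r$.

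Take a regular $q'$ near $q$ with demand $x'$. Since $r_j\le q_j$ off $U$, there is a regular $r'$ near $r$ with $r'_j<q'_j$ off $U$ and $r'_j>q'_j$ on $U$. The first case gives $\rho_i\le x'(U)$.

Likewise take a regular $p'$ near $p$ with demand $x$, and a regular $r''$ near $r$ with $r''_j>p'_j$ off $U$ and $r''_j<p'_j$ on $U$. The first case gives $x(U)\le\rho_i$. Finally put $\rho=\sum_i\rho_i$. ∎

**LEMMA 2.** *If some $z\in Z(p)$ is complementary to $p\in[0,M]^n$, then $p$ is an equilibrium.*

*Proof.* We first show that every edge of $C_i=\operatorname{conv}D_i(p)$ is parallel to a unit vector $e_j$ or to a difference $e_j-e_k$.

Let $0,c_1,\dots,c_n$ be distinct numbers. Starting from $p$, lower the prices with $c_j>0$ one at a time, in decreasing order of $c_j$. Then raise the prices with $c_j<0$ one at a time, in increasing order of $c_j$. By (1), each change can be made so small that the new demand set is contained in the previous one.

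Let $x$ belong to the last of these sets, and hence to all of them. Apply Lemma 1 to $p$ and each intermediate price vector. It shows that, over $C_i$, the point $x$ maximizes $x(\{j:c_j\ge t\})$ for every $t>0$ and minimizes $x(\{j:c_j\le t\})$ for every $t<0$. So $x$ maximizes every linear function whose coefficients have the same signs and order as $c$.

Thus one point is optimal throughout each open region cut out by the hyperplanes $c_j=0$ and $c_j=c_k$, and it is therefore the unique optimum there. The normal cone of an edge must then lie in one of these hyperplanes. This proves the claim.

Now consider the nonempty polytope of tuples $(u^i)\in\prod_iC_i$ for which $\sum_iu^i-b$ is complementary to $p$, and take a vertex. Let $F_i$ be the smallest face of $C_i$ containing $u^i$. Write $u^i=v^i+E_i\mu_i$, where $v^i$ is a vertex of $F_i$, and the columns of $E_i$ have the form $e_j$ or $e_j-e_k$ and are a basis for the directions of $F_i$.

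Because we are at a vertex, those equations $\sum_iu^i_j=b_j$ that hold determine $(\mu_i)$ uniquely. Their matrix is totally unimodular, so each $u^i$ is integral. An integral point of $C_i$ is a 0–1 vector and hence belongs to $D_i(p)$. ∎

**THEOREM 1.** *There is an equilibrium $p^*$ that is componentwise lowest. For every $q$ and every $z\in Z(q)$:*

*(a) if $q\ge0$ and $U=\{j:q_j<p^*_j\}$ is nonempty, then $z(U)\ge1$;*

*(b) if $q\in[0,M]^n$ and $V=\{j:q_j>p^*_j\}$, then $z(V)\le0$.*

*Proof.* We add a small amount to every supply. This is the perturbation that underlies the alternating path bases of Barr et al. [1977] and the strongly feasible bases of Cunningham [1976].

For $0<\theta<1/n$, (K) gives $p^\theta$ and $z^\theta\in Z(p^\theta)$ such that $z^\theta-\theta\mathbf 1$ is complementary to $p^\theta$. Let $(p^*,z^*)$ be the pair for $\theta=1/(2n)$.

On $U$ we have $p^*_j>0$, so $z^*(U)>0$. The integer in Lemma 1 then gives (a). On $V$ we have $p^*_j<M$, so $z^*(V)<1$. Lemma 1, with the two price vectors exchanged, gives (b).

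Take $q=p^\theta$ for any $\theta\in(0,1/n)$. Complementarity gives $z^\theta(U)<1$, and $z^\theta(V)>0$ unless $V$ is empty. By (a) and (b), both sets are empty, so $p^\theta=p^*$. Letting $\theta\to0$, we find a point of the compact set $Z(p^*)$ that is complementary to $p^*$. By Lemma 2, $p^*$ is an equilibrium.

Any equilibrium $q$ has an excess demand with $z(U)\le0$, so $q\ge p^*$ by (a). ∎

In particular, if some competitive equilibrium has all prices below $M$, then $p^*$ is the lowest competitive equilibrium.

## 2. THE POLYNOMIAL ALGORITHM

The simplest price adjustment clears each good in turn at the current prices of the others, as in the iterations studied by Rheinboldt [1970]. It can stall. Let three agents each want one of two goods in unit supply, valued at 1. Then $R_{i1}(p)=\min(1,p_2)$ and $R_{i2}(p)=\min(1,p_1)$. Every vector $(t,t)$ with $0\le t\le1$ is stationary, although $p^*=(1,1)$ when $M>1$.

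Auction methods escape by a fixed price increment, so their bounds depend on the data. We use the prices of neighboring copies of the market instead.

Put
$$T=17mn,\qquad W=3n^2T,\qquad K=8n(m+1)W\lambda,$$
where $\lambda$ is the least positive integer for which $2^\lambda>n(2K+1)$. Then $\lambda=O(\log 2mn)$ and $K=O(m^2n^4\log 2mn)$.

A *table* $P$ gives each good $j$ a price $P_j(s)\in[0,M]$ at each integer *level* $s$, subject to $P_j(s)=0$ for $s<-K$ and $P_j(s)=M$ for $s>K$. It is *monotone* if every $P_j$ is nondecreasing in $s$. For a vector of levels $a\in\mathbb Z^n$, write
$$P[a]=(P_1(a_1),\dots,P_n(a_n)).$$
At a level with $|s|\le K$, good $j$ is given the supply $b_j+\theta(s)$, where
$$\theta(s)=\frac{2K-s}{4nK}\in\Big[\frac1{4n},\frac3{4n}\Big].$$

The levels are coupled through a two-dimensional family of offsets. Let
$$Y=\{0,\dots,2nT-1\}\times\{0,\dots,T-1\},\qquad \xi_k(y)=ky_1+k^2y_2\quad(k\in J).$$
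Then $0\le\xi_k(y)<W$ for $y\in Y$. Let $a(j,s,y)$ be the vector of levels with components $s+\xi_k(y)-\xi_j(y)$. The *bid list* $L_j(P,s)$ consists of the $m|Y|$ numbers
$$R_{ij}\big(P[a(j,s,y)]\big),\qquad i\in I,\ y\in Y,$$
counted with multiplicity.

**A Polynomial Algorithm for the Nonlinear Assignment Problem**

*Step 1 (initial table):* Set $P_j(s)=0$ for all $j$ and all $|s|\le K$.

*Step 2 (sweep):* For every $j$ and every $|s|\le K$, do the following.

- *2a:* Form the list $L_j(P,s)$ and let $\kappa=\lfloor|Y|(b_j+\theta(s))\rfloor+1$.
- *2b:* Let $P'_j(s)$ be the $\kappa$th largest entry of the list, truncated to $[0,M]$. If the list has fewer than $\kappa$ entries, let $P'_j(s)=0$.

Then replace $P$ by $P'$.

*Step 3 (termination):* After $3K/2+1$ sweeps, output $(P_1(0),\dots,P_n(0))$.

Every table generated is monotone. For if $P$ is monotone, raising $s$ lowers no entry of the list and does not increase $\kappa$.

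The proof of correctness has two parts. Theorem 2 exhibits a comparison table that equals $p^*$ on a wide band of levels. Theorem 3 shows that each sweep brings the current table one level closer to it.

Let $N^>_j(P,s,t)$ be the number of entries of $L_j(P,s)$ that exceed $t$, divided by $|Y|$. Define $N^\ge_j(P,s,t)$ in the same way from the entries that are at least $t$.

**THEOREM 2.** *There is a table $Q$ with the following properties.*

*(i) For $|s|\le K$ and $t=Q_j(s)$,*
$$N^>_j(Q,s,t)\le b_j+\theta(s)\ \text{ if }t<M,\qquad N^\ge_j(Q,s,t)\ge b_j+\theta(s)\ \text{ if }t>0.$$

*(ii) $Q_j(s)=p^*_j$ for all $j$ and all $|s|\le K/2$.*

*Proof.* We take an equilibrium of an enlarged market whose goods are the pairs $(j,s)$ with $|s|\le K$.

A *group* is a pair $\omega=(c,y)\in\mathbb Z\times Y$. It is a copy of all the agents, and it shops for good $k$ at level $a_k(\omega)=c+\xi_k(y)$. Exactly $|Y|$ groups shop at $(j,s)$, and their vectors of levels are the vectors $a(j,s,y)$, $y\in Y$. Only finitely many groups shop at any of the goods of the enlarged market.

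Given a table $Q$, choose $z(\omega)\in Z(Q[a(\omega)])$ for each of these groups, and put
$$g_j(s)=\frac1{|Y|}\sum_{\omega:\,a_j(\omega)=s}\big(z_j(\omega)-\theta(s)\big).\tag{3}$$
The set of vectors $g$ so obtained, as a function of the $n(2K+1)$ free entries of $Q$, satisfies the hypotheses of (K). Fix $Q$ and the $z(\omega)$ so that $g$ is complementary to $Q$. Averaging (2) over the groups that shop at $(j,s)$ gives (i).

For (ii), call $(j,s)$ *low* if $|s|\le K$ and $Q_j(s)<p^*_j$. A low pair has $Q_j(s)<M$, so $g_j(s)\le0$. Let $\ell(r)$ be the number of low pairs with $|s|\le r$.

Fix an integer $r$ with $W\le r\le K$. Multiply (3) by $|Y|$ and sum over the low pairs with $|s|\le r$. The result is a nonpositive sum of $|Y|\ell(r)$ terms of the form $z_j(\omega)-\theta(a_j(\omega))$.

Call a group *inner* if all its levels lie in $[-r,r]$. The terms of an inner group are indexed by
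$$U=\{j:Q_j(a_j(\omega))<p^*_j\}.$$
If $U\ne\emptyset$, Theorem 1(a) shows that they add up to at least
$$1-\frac{3|U|}{4n}\ \ge\ \frac{|U|}{4n}.$$
So the terms of inner groups have average at least $1/(4n)$.

The levels of one group differ by less than $W$. Hence every term with $|a_j(\omega)|\le r-W$ belongs to an inner group, and there are $|Y|\ell(r-W)$ such terms. At most $|Y|(\ell(r)-\ell(r-W))$ terms belong to other groups, and each is at least $-(m+1)$. It follows that
$$\frac{\ell(r-W)}{4n}\le(m+1)\big(\ell(r)-\ell(r-W)\big),$$
that is,
$$\ell(r)\ge\Big(1+\frac1{4n(m+1)}\Big)\ell(r-W).\tag{4}$$

There are $4n(m+1)\lambda$ steps of length $W$ from $K/2$ to $K$. If $\ell(K/2)\ge1$, then (4) gives $\ell(K)\ge2^\lambda>n(2K+1)$, which exceeds the number of pairs. So no pair with $|s|\le K/2$ is low.

Next call $(j,s)$ *high* if $|s|\le K$ and $Q_j(s)>p^*_j$. Then $Q_j(s)>0$, so $-g_j(s)\le0$. The terms are now $\theta(a_j(\omega))-z_j(\omega)$, and each is at least $-m$. The terms of an inner group are indexed by the set $V$ of Theorem 1(b), and they add up to at least $|V|/(4n)$. Thus (4) also holds for the number of high pairs, and no pair with $|s|\le K/2$ is high. ∎

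The table $Q$ is used only in the analysis. Say that $P$ is *within $h$ levels* of $Q$ if
$$Q_j(s-h)\le P_j(s)\le Q_j(s+h)\quad\text{for all $j$ and all integers $s$.}$$

**THEOREM 3.** *Let $P$ be monotone and within $h$ levels of $Q$, where $h\ge K/2+1$ is an integer. Then the table $P'$ produced by one sweep is within $h-1$ levels of $Q$.*

*Proof.* We first show that the bid counts change slowly with the level. If $N_j$ denotes either $N^>_j$ or $N^\ge_j$, then for all $s$ and $t$,
$$N_j(P,s+1,t)<N_j(P,s,t)+\frac1{8n}.\tag{5}$$

For $y\in Y$ put $y'=(y_1-2j,\ y_2+1)$. Then
$$\xi_k(y')-\xi_j(y')=\xi_k(y)-\xi_j(y)+(k-j)^2.$$
So $a(j,s,y')$ is at least $a(j,s+1,y)$ in every coordinate $k\ne j$. The table $P$ is monotone and $R_{ij}$ ignores coordinate $j$. Therefore each agent's bid at $(s+1,y)$ is at most its bid at $(s,y')$.

The map $y\mapsto y'$ is injective. The fraction of $y\in Y$ with $y'\notin Y$ is at most $2j/(2nT)+1/T\le2/T$. Hence $N_j$ increases by at most $2m/T=2/(17n)<1/(8n)$, which proves (5).

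For $|s|>K$ the required inequalities follow from the fixed entries of a table. Let $|s|\le K$.

For the upper bound put $s'=s+h-1$ and $t=Q_j(s')$. We may assume $t<M$, and then $|s'|\le K$. By (A1) and the hypothesis on $P$, each entry of $L_j(P,s-1)$ is at most the corresponding entry of $L_j(Q,s')$. Using (5), Theorem 2(i) and $s'-s\ge K/2$, we get
$$N^>_j(P,s,t)<N^>_j(Q,s',t)+\frac1{8n}\le b_j+\theta(s')+\frac1{8n}\le b_j+\theta(s).$$
So fewer than $\kappa$ entries of $L_j(P,s)$ exceed $t$, and $P'_j(s)\le t$.

For the lower bound put $s'=s-h+1$ and $t=Q_j(s')$. We may assume $t>0$, and then $|s'|\le K$. Each entry of $L_j(P,s+1)$ is at least the corresponding entry of $L_j(Q,s')$. In the same way,
$$N^\ge_j(P,s,t)>N^\ge_j(Q,s',t)-\frac1{8n}\ge b_j+\theta(s')-\frac1{8n}\ge b_j+\theta(s).$$
So at least $\kappa$ entries are $t$ or more, and $P'_j(s)\ge t$. ∎

**THEOREM 4.** *Under (A1) and (A2), the algorithm outputs the lowest equilibrium $p^*$ exactly. It uses $O(m^7n^{12}\log^2(2mn))$ evaluations of reservation prices and comparisons, and it performs no arithmetic on prices.*

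*Proof.* Because of the fixed entries, every table is within $2K+1$ levels of $Q$. By Theorem 3, the table after $3K/2+1$ sweeps is within $K/2$ levels of $Q$. By Theorem 2(ii),
$$p^*_j=Q_j(-K/2)\le P_j(0)\le Q_j(K/2)=p^*_j.$$

There are $O(K)$ sweeps. Each forms $n(2K+1)$ lists of length $m|Y|=O(m^3n^3)$. An order statistic can be found with a linear number of comparisons (Blum et al. [1973]). The total is $O(K^2m^3n^4)$. ∎

We give two applications. In the first, agent $i$ maximizes
$$v_i(S)-\sum_{j\in S}\phi_{ij}(p_j)$$
over $S\subseteq J$. Here $v_i$ is a real-valued gross substitutes valuation, and each $\phi_{ij}$ is an increasing bijection of $\mathbb R$. This is a job market of the Kelso–Crawford type when $p_j$ is the utility of worker $j$ and $\phi_{ij}(p_j)$ is the cost to firm $i$ of providing it.

We use the following standard facts about gross substitutes valuations with linear prices.

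- They satisfy the law of aggregate demand (Hatfield and Milgrom [2005]).
- They are submodular, and the greedy algorithm finds an optimal bundle (see Paes Leme [2017]).
- They have an exchange property (Fujishige and Yang [2003]). For $j\in S'\setminus S$, the sum $v(S')+v(S)$ is at most $v(S'-j)+v(S+j)$, or at most $v(S'-j+k)+v(S+j-k)$ for some $k\in S\setminus S'$.
- An allocation of maximum total value can be found in strongly polynomial time from value queries, by valuated matroid intersection (Murota [1996]).

**COROLLARY 1.** *In this market let $1\le b_j\le m$, and suppose that $v_i$, $\phi_{ij}$ and $\phi_{ij}^{-1}$ can be evaluated exactly. The lowest competitive equilibrium prices and a supporting allocation can be found with a number of evaluations, additions, subtractions and comparisons polynomial in $m$ and $n$. If the values are rational and the $\phi_{ij}$ are piecewise linear with rational data, all numbers generated have polynomial size.*

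*Proof.* Fix $i$ and write $\pi_k=\phi_{ik}(p_k)$. Put $R_{ij}(p)=\phi_{ij}^{-1}(w_j)$, where
$$w_j=\max_{S\not\ni j}\,[v_i(S+j)-\pi(S)]-\max_{S\not\ni j}\,[v_i(S)-\pi(S)].$$
Good $j$ is in every optimal bundle if $\pi_j<w_j$, and in none if $\pi_j>w_j$. The function $w_j$ is continuous, and the substitutes condition makes it nondecreasing. So (A1) and (A2) hold.

An optimal bundle becomes the only one when its prices are slightly lowered and the others slightly raised. Hence $D_i(p)$ is the set of optimal bundles.

By submodularity, $w_j\le v_i(\{j\})-v_i(\emptyset)$. Choose $M>0$ above all the numbers $\phi_{ij}^{-1}(v_i(\{j\})-v_i(\emptyset))$. Nobody demands a good at price $M$, so no equilibrium price is at the ceiling.

Let $S$ attain the second maximum in $w_j$; it is found greedily. Apply the exchange property to $S$ and a best bundle containing $j$. It shows that $w_j$ is the largest of the numbers
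$$v_i(S+j)-v_i(S)\qquad\text{and}\qquad v_i(S+j-k)-v_i(S)+\pi_k\quad(k\in S).$$
So $R_{ij}$ can be evaluated in polynomially many operations, and Theorem 4 gives $p^*$.

In the piecewise linear case, each new table entry is thus an affine function of at most one old entry, with coefficients of polynomial size. Sizes therefore grow additively over the $O(K)$ sweeps.

Finally, $p^*$ is an equilibrium with linear prices for the gross substitutes valuations
$$v_i(S)-\sum_{j\in S}\big(\phi_{ij}(p^*_j)-p^*_j\big),$$
which have the same optimal bundles at $p^*$. By complementary slackness, every allocation of maximum total value for these valuations is supported by $p^*$. ∎

The second application is to a trading network. Each trade $j$ has one buyer and one seller, and the network may contain cycles. Regard the trade as a good in unit supply. The buyer demands it by buying, and the seller demands it by declining to sell. All other agents have $R_{ij}=-1$.

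The monotonicity in (A1) is then full substitutability, and (A2) expresses the laws of aggregate demand and supply. Frictions may be arbitrary, subject to (A1) and (A2). A price vector *clears* the network if $\sum_ix^i=b$ for some bundles $x^i\in D_i(p)$.

**COROLLARY 2.** *Suppose a trading network satisfies (A1) and (A2), and some vector in $(0,M)^n$ clears it. Then the algorithm finds the lowest nonnegative clearing vector, within the bound of Theorem 4.*

*Proof.* Let $q\in(0,M)^n$ clear the network. By Theorem 1, $p^*\le q$. So the excess demand $z^*$ that supports $p^*$ is nonpositive, and it vanishes wherever $p^*_j>0$.

The set $U=\{j:p^*_j<q_j\}$ contains every $j$ with $p^*_j=0$, and Lemma 1 gives $z^*(U)\ge0$. Hence $z^*=0$. By Theorem 1(a), every nonnegative clearing vector is at least $p^*$. ∎

## 3. CONCLUSION

With continuous reservation prices, gross substitutes and the law of aggregate demand are enough for an exact algorithm whose bound is independent of the data. The pattern of the computation depends only on $m$, $n$ and $b$. Thus the lowest equilibrium is given by one network of polynomial size, built from reservation prices and order statistics, for all such preferences.

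Assumption (A2) cannot simply be dropped. Take one agent and two goods in zero supply, with $R_{11}(p)=p_2$ and $R_{12}(p)=f(p_1)$, where $f$ is an increasing contraction with fixed point $t\in(0,M)$. The lowest equilibrium is $(t,t)$. An adversary can answer any finite number of queries to $f$ without determining $t$.

The algorithm is not a simplex method, and its bound is far too large for practice. The bound is also polynomial in the number of agents, so it does not cover transportation problems in which the number of agents of each type is written in binary. We do not know whether these admit an exact algorithm, for arbitrary nonlinear payments, that is polynomial in the numbers of types and goods alone.

## REFERENCES

AKGÜL, M. 1993. A Genuinely Polynomial Primal Simplex Algorithm for the Assignment Problem. *Discrete Appl. Math.* **45,** 93–115.

ALAEI, S., K. JAIN AND A. MALEKIAN. 2016. Competitive Equilibria in Two-Sided Matching Markets with General Utility Functions. *Opns. Res.* **64,** 638–645.

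ALKAN, A., AND D. GALE. 1990. The Core of the Matching Game. *Games Econ. Behav.* **2,** 203–212.

ARUNACHALESWARAN, E. R., S. BARMAN AND N. RATHI. 2018. Fully Polynomial-Time Approximation Schemes for Fair Rent Division. arXiv:1807.04163.

BALKANSKI, E., C. EN AND Y. FAENZA. 2024. An Algorithm for the Assignment Game Beyond Additive Valuations. arXiv:2406.13620.

BARR, R., F. GLOVER AND D. KLINGMAN. 1977. The Alternating Basis Algorithm for Assignment Problems. *Math. Program.* **13,** 1–13.

BLUM, M., R. W. FLOYD, V. PRATT, R. L. RIVEST AND R. E. TARJAN. 1973. Time Bounds for Selection. *J. Comput. Syst. Sci.* **7,** 448–461.

CUNNINGHAM, W. H. 1976. A Network Simplex Method. *Math. Program.* **11,** 105–116.

DANILOV, V., G. KOSHEVOY AND K. MUROTA. 2001. Discrete Convexity and Equilibria in Economies with Indivisible Goods and Money. *Math. Social Sci.* **41,** 251–273.

DEMANGE, G., AND D. GALE. 1985. The Strategy Structure of Two-Sided Matching Markets. *Econometrica* **53,** 873–888.

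FLEINER, T., R. JAGADEESAN, Z. JANKÓ AND A. TEYTELBOYM. 2019. Trading Networks with Frictions. *Econometrica* **87,** 1633–1661.

FUJISHIGE, S., AND Z. YANG. 2003. A Note on Kelso and Crawford's Gross Substitutes Condition. *Math. Opns. Res.* **28,** 463–469.

GUL, F., AND E. STACCHETTI. 2000. The English Auction with Differentiated Commodities. *J. Econ. Theory* **92,** 66–95.

HATFIELD, J. W., AND P. R. MILGROM. 2005. Matching with Contracts. *Am. Econ. Rev.* **95,** 913–935.

HUNG, M. S. 1983. A Polynomial Simplex Method for the Assignment Problem. *Opns. Res.* **31,** 595–600.

KELSO, A. S., AND V. P. CRAWFORD. 1982. Job Matching, Coalition Formation, and Gross Substitutes. *Econometrica* **50,** 1483–1504.

MUROTA, K. 1996. Valuated Matroid Intersection II: Algorithms. *SIAM J. Discrete Math.* **9,** 562–576.

ORLIN, J. B. 1997. A Polynomial Time Primal Network Simplex Algorithm for Minimum Cost Flows. *Math. Program.* **78,** 109–129.

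PAES LEME, R. 2017. Gross Substitutability: An Algorithmic Survey. *Games Econ. Behav.* **106,** 294–316.

RHEINBOLDT, W. C. 1970. On M-Functions and Their Application to Nonlinear Gauss–Seidel Iterations and to Network Flows. *J. Math. Anal. Appl.* **32,** 274–307.

SCHLEGEL, J. C. 2022. The Structure of Equilibria in Trading Networks with Frictions. *Theor. Econ.* **17,** 801–839.

arXiv:2612.20066. 2026. Polynomial-Time Fixed-Point Computation in Every Fixed $\ell_p$ Norm.

arXiv:2612.23939. 2026. Computing Fixed Points of $\ell_1$-Contractions in Polynomial Time.
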